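# A Short Proof of the Optimal Deterministic Competitive Ratio for Smoothing Renewable Generation with Energy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—A renewable plant uses a lossy, rate-limited, initially empty storage system to lower its peak injection, knowing only an interval for each future generation amount. Mo, Su, and Chen identified the best deterministic competitive ratio (CR) for this problem as the unique ratio at which their inventory function equals the storage capacity. We give a short, self-contained proof. It rests on one lemma: the capacity needed to meet a sequence of charging targets is a maximum of interval sums. The lemma yields both the lower bound and the matching algorithm, without selecting a worst-case input or comparing two algorithms slot by slot. The efficiencies and rate limits are arbitrary, and we assume that the capacity and the offline optimum are positive. We also prove that the root exists and is unique, and we make explicit that the best CR is one if the root lies below one.**

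***Index Terms*—Competitive analysis, energy storage, peak minimization, Lindley recursion.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $T$, $[T]$ | horizon length and the set $\{1,\dots,T\}$ |
| $\boldsymbol e$, $\mathcal E$ | a generation profile and the set of possible profiles |
| $c$ | capacity of the storage |
| $\eta_c,\eta_d$ | efficiencies of charging and discharging |
| $\bar\delta_c,\bar\delta_d$ | per-slot limits on charging and discharging |
| $x_t$, $s_t$ | net charge in slot $t$ and state of charge after it |
| $v(\boldsymbol e)$ | least peak injection when $\boldsymbol e$ is known in advance |
| $H$, $\Phi$ | maximum interval sum and inventory function |
| $[z]^+$ | $\max\{z,0\}$ |

Inequalities between vectors are coordinatewise, and $\boldsymbol 1$ is the all-ones vector.

## I. INTRODUCTION

Storage lets a wind or solar plant hold back energy when generation is high and release it later. The plant must decide how much to hold back before it knows whether a larger surge is coming. If it stores too little, it sets a peak that cannot be undone. If it stores too much, it has no room left for the surge.

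Mo, Su, and Chen [1] model this trade-off as the online peak-injection minimization problem (PIM). They introduce algorithms pCR-PIM($\pi$), indexed by a target ratio $\pi$, and let $\Phi(\pi)$ be the most energy that pCR-PIM($\pi$) ever stores. Their main theorem [1, Theorem 1] states that the unique solution of $\Phi(\pi)=c$ is the best competitive ratio (CR) of any deterministic online algorithm.

The proof in [1] selects a profile on which pCR-PIM fills the storage exactly. It then argues, slot by slot, that every algorithm with at least as good a CR must make the same charging decisions on that profile. Charging less and charging more are excluded separately, and a further lemma treats feasibility. The monotonicity of the offline optimum, the existence of the extremal profile, and the existence and uniqueness of the root are used without proof. We know of no other proof for PIM. Our contributions are as follows.

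▷ In Section III, we absorb the losses, the discharge limit, and the ban on simultaneous charging and discharging into one nondecreasing function. A single lemma then decides which charging targets can be met. With constant peak levels, it solves the offline problem.

▷ In Section IV, we obtain the theorem from the same lemma, for all efficiencies and rate limits, assuming a positive capacity and a positive offline optimum. The lower bound is one telescoping sum, valid on every profile, so no extremal profile is needed. We prove the other facts listed above. We also show that the root can fall below one, in which case the best CR is one.

▷ Under the same assumptions, we derive a max-min expression for the root that holds for every discharge limit. The expression in [1] requires that limit to be large.

The proofs are in the Appendix. Parts A–D form the entire proof of the theorem and invoke no outside result.

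## II. RELATED WORK

### A. Pursuing a Prescribed Ratio

The model, the algorithm, the function $\Phi$, and the theorem are due to [1], which follows the CR-Pursuit approach of Lin *et al.* [2]. Mo, Lin, Chen, and Qin proved analogous theorems for storage that only discharges [3], [4]. In particular, [3] contains a strict monotonicity lemma and a formula over subsets of slots that correspond to our Lemma 2 and Proposition 3. In that setting the inventory moves in one direction, so only its total use matters.

### B. Online Peak Minimization

A $\pi$-competitive algorithm must stay below $\pi$ times the offline optimum of the most favorable continuation of its input. This principle underlies the optimal policies of Hunsaker *et al.* [5] for minimax resource scheduling. Zhao, Lin, and Chen [6], [7] combine it with sums over time intervals to find optimal CRs for electric vehicle charging. The adversary in [1] uses the same continuation. Our lower bound follows this line, and we claim no novelty for the principle.

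### C. Buffers and Interval Sums

The recursion $s_t=[s_{t-1}+a_t]^+$ and its solution as a maximum of partial sums are classical in queueing theory [8], [9]. Bar-Noy *et al.* [10], [11] describe optimal offline peak shaving through conditions on intervals, for lossless and lossy batteries. What we add is a reduction of all the storage constraints of PIM to this recursion, so that one lemma serves the offline problem, the online algorithm, and the lower bound.

## III. SYSTEM MODELING AND PROBLEM FORMULATION

### A. System Modeling

**Generation:** The profile $\boldsymbol e$ lies in the box $\mathcal E=\{\boldsymbol e\in\mathbb R^T:\underline{\boldsymbol e}\le\boldsymbol e\le\overline{\boldsymbol e}\}$, where $\boldsymbol 0\le\underline{\boldsymbol e}\le\overline{\boldsymbol e}$.

**Storage:** As in [1], the storage starts empty. It has capacity $c$, efficiencies $\eta_c,\eta_d\in(0,1]$, and rate limits $\bar\delta_c,\bar\delta_d\ge0$. In slot $t$, the plant charges $\delta^c_t\in[0,\min\{e_t,\bar\delta_c\}]$ and discharges $\delta^d_t\in[0,\bar\delta_d]$, with $\delta^c_t\delta^d_t=0$. The state of charge (SoC) changes by $\eta_c\delta^c_t-\delta^d_t/\eta_d$ and must stay in $[0,c]$. The grid receives $e_t-\delta^c_t+\delta^d_t$.

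### B. Problem Formulation

Since $\delta^c_t\delta^d_t=0$, the *net charge* $x_t=\delta^c_t-\delta^d_t$ determines both decisions. Define

$$h(z)=\eta_c[z]^+-\min\{[-z]^+,\bar\delta_d\}/\eta_d,\qquad z\in\mathbb R .$$

This function is nondecreasing and $(1/\eta_d)$-Lipschitz. For $x_t\ge-\bar\delta_d$, the change in SoC is $h(x_t)$. Thus a schedule $\boldsymbol x$ is *feasible* for $\boldsymbol e$ exactly when, for all $t\in[T]$,

$$-\bar\delta_d\le x_t\le\min\{e_t,\bar\delta_c\},\qquad 0\le s_t:=\sum_{\tau=1}^t h(x_\tau)\le c. \tag{1}$$

We set $s_0=0$. PIM asks for a feasible schedule that minimizes the peak $\max_t(e_t-x_t)$, and $v(\boldsymbol e)$ denotes the minimum.

### C. Charging Targets and the Offline Optimum

An upper bound on the injection in a slot is a lower bound on the net charge. We therefore ask when a feasible schedule can satisfy $\boldsymbol x\ge\boldsymbol y$ for a given *target* $\boldsymbol y\in\mathbb R^T$. The *greedy rule* takes the smallest net charge permitted by the target, the discharge limit, and the stored energy:

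$$x_t=\max\{y_t,\,-\bar\delta_d,\,-\eta_d s_{t-1}\},\qquad s_t=s_{t-1}+h(x_t). \tag{2}$$

The rule is defined whether or not its output is feasible. Let

$$H(\boldsymbol y)=\max_{0\le m\le n\le T}\ \sum_{t=m+1}^{n}h(y_t),$$

where an empty sum is zero. Like $h$, the function $H$ is continuous and nondecreasing.

**Lemma 1.** *Let $\boldsymbol e\ge\boldsymbol 0$ and $\boldsymbol y\in\mathbb R^T$.*

*(a) The largest SoC under the greedy rule is $H(\boldsymbol y)$.*

*(b) A schedule $\boldsymbol x\ge\boldsymbol y$ feasible for $\boldsymbol e$ exists if and only if $H(\boldsymbol y)\le c$ and $y_t\le\min\{e_t,\bar\delta_c\}$ for all $t$. In that case the greedy rule produces one.*

Taking $\boldsymbol y=\boldsymbol e-p\boldsymbol 1$ for a peak level $p$ solves the offline problem.

**Proposition 1.** *For every $\boldsymbol e\ge\boldsymbol 0$,*

$$v(\boldsymbol e)=\min\big\{p\ge[\max\nolimits_t e_t-\bar\delta_c]^+ : H(\boldsymbol e-p\boldsymbol 1)\le c\big\}. \tag{3}$$

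*In particular, $v$ is nondecreasing in $\boldsymbol e$.*

## IV. THE OPTIMAL DETERMINISTIC CR

### A. Online Setting

A deterministic online algorithm $\mathfrak A$ knows $\mathcal E$ and the storage parameters. It chooses $x_t$ as a function of $e_1,\dots,e_t$, and its schedule must be feasible for every $\boldsymbol e\in\mathcal E$. Its CR is $\sup_{\boldsymbol e\in\mathcal E}v_{\mathfrak A}(\boldsymbol e)/v(\boldsymbol e)$, where $v_{\mathfrak A}(\boldsymbol e)$ is its peak. By Proposition 1, all these quotients are defined exactly when $v(\underline{\boldsymbol e})>0$. Every CR is at least one.

### B. The Algorithm and Its Inventory Function

Following [1], complete the first $t$ observations by the lowest possible future:

$$\boldsymbol e^t=(e_1,\dots,e_t,\underline e_{t+1},\dots,\underline e_T)\in\mathcal E .$$

The algorithm pCR-PIM($\pi$) is the greedy rule with the target

$$y_t(\pi,\boldsymbol e)=e_t-\pi v(\boldsymbol e^t),$$

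which is known in slot $t$. Indeed, (2) charges $[y_t]^+$ and discharges $\min\{[-y_t]^+,\bar\delta_d,\eta_ds_{t-1}\}$, as in [1, Algorithm 2]. The inventory function $\Phi(\pi)$ is the supremum of the resulting SoC over all profiles and slots. By Lemma 1(a),

$$\Phi(\pi)=\sup_{\boldsymbol e\in\mathcal E}H\big(\boldsymbol y(\pi,\boldsymbol e)\big),\qquad \pi\in\mathbb R. \tag{4}$$

We never need this supremum to be attained.

**Lemma 2.** *Suppose $c>0$ and $v(\underline{\boldsymbol e})>0$. The equation $\Phi(\pi)=c$ has exactly one real solution $\pi^*$, and $\Phi(\pi)\le c$ if and only if $\pi\ge\pi^*$.*

**Theorem 1.** *Suppose $c>0$ and $v(\underline{\boldsymbol e})>0$, and let $\pi^*$ be the unique solution of $\Phi(\pi)=c$. If $\pi^*\ge1$, then $\pi^*$ is the smallest CR of any deterministic online algorithm for PIM, and pCR-PIM($\pi^*$) attains it. Otherwise the smallest CR is one, and pCR-PIM($1$) attains it.*

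The reason is that an algorithm cannot distinguish $\boldsymbol e$ from $\boldsymbol e^t$ in slot $t$. To have CR at most $\pi$, it must therefore meet the target $\boldsymbol y(\pi,\boldsymbol e)$. By Lemma 1, if any schedule meets that target, the greedy one does.

### C. Scope of the Theorem

Theorem 1 is [1, Theorem 1] with its implicit conditions written out. None of them can be dropped, as the following examples show. The last two have $T=1$ and $\eta_c=\eta_d=\bar\delta_c=1$.

- If $c=0$ and $v(\underline{\boldsymbol e})>0$, every large $\pi$ is a root.
- If $\mathcal E=\{1\}$ and $c=1$, then $v=0$ and every $\pi$ is a root.
- If $\mathcal E=\{2\}$ and $c=3/2$, then $v=1$ and $\Phi(\pi)=[2-\pi]^+$. The root is $1/2$, which is not a CR.

The last situation requires the charge limit alone to determine the offline optimum on every profile.

**Proposition 2.** *Under the assumptions of Theorem 1, $\pi^*\ge1$ whenever some $\boldsymbol e\in\mathcal E$ has $v(\boldsymbol e)>\max_te_t-\bar\delta_c$.*

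To allow a vanishing offline optimum, [1, footnote 3] suggests the benchmark $\max\{v,\alpha\}$. For $c>0$ and $0<\alpha\le v(\overline{\boldsymbol e})$, Lemma 2 and Theorem 1 hold with this benchmark in the CR, the algorithm, and $\Phi$, even if $v(\underline{\boldsymbol e})=0$. Their proofs use only that the benchmark is positive, nondecreasing, and at least $[\max_te_t-\bar\delta_c]^+$, and that no CR is below one. The last property is witnessed by the profile $\overline{\boldsymbol e}$.

### D. A Max-Min Expression for $\pi^*$

For a nonempty $J\subseteq[T]$, let $\gamma(J)=\max J-\min J+1-|J|$ count the slots that $J$ skips, and put

$$R(\boldsymbol e,J)=\min_{\boldsymbol w\in[\eta_c,1/\eta_d]^J}\frac{\sum_{t\in J}w_te_t-c-\gamma(J)\,\bar\delta_d/\eta_d}{\sum_{t\in J}w_t\,v(\boldsymbol e^t)} .$$

**Proposition 3.** *Under the assumptions of Theorem 1, $\pi^*$ is the supremum of $R(\boldsymbol e,J)$ over all $\boldsymbol e\in\mathcal E$ and all nonempty $J\subseteq[T]$. If $\bar\delta_d\ge\max_t\overline e_t-\min_t\underline e_t$, it suffices to let $J$ range over intervals.*

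The second statement recovers the expression in [1, Proposition 2]. The first is an identity for every discharge limit. We do not claim that it can be evaluated efficiently.

## V. CONCLUSION

The capacity needed to meet given charging targets is a maximum of interval sums, and a prescribed CR forces particular targets. These two facts determine the best deterministic CR for PIM when the capacity and the offline optimum are positive. The losses, the discharge limit, and the bilinear constraint need no separate treatment, since they enter the argument through the single monotone function $h$.

## APPENDIX

### A. Proof of Lemma 1

(a) Suppose $s_{t-1}\ge0$. The least value of $h$ is $h(-\bar\delta_d)$, and $h(-\eta_ds_{t-1})=\max\{-s_{t-1},h(-\bar\delta_d)\}$. Applying the nondecreasing function $h$ to (2) thus gives $h(x_t)=\max\{h(y_t),-s_{t-1}\}$, that is,

$$s_t=[s_{t-1}+h(y_t)]^+ .$$

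By induction from $s_0=0$, we get $s_n=\max_{0\le m\le n}\sum_{t=m+1}^nh(y_t)\ge0$. Now maximize over $n$.

(b) If $\boldsymbol x\ge\boldsymbol y$ is feasible, then $y_t\le x_t\le\min\{e_t,\bar\delta_c\}$, and for $m\le n$,

$$\sum_{t=m+1}^nh(y_t)\le\sum_{t=m+1}^nh(x_t)=s_n-s_m\le c .$$

Conversely, under the two stated conditions, the greedy schedule has $\boldsymbol x\ge\boldsymbol y$ and $-\bar\delta_d\le x_t\le[y_t]^+\le\min\{e_t,\bar\delta_c\}$. By (a), its SoC lies in $[0,c]$. ∎

### B. Proof of Proposition 1

A schedule has peak at most $p$ exactly when $\boldsymbol x\ge\boldsymbol e-p\boldsymbol 1$. By Lemma 1(b), a feasible such schedule exists exactly when $p$ belongs to the set in (3). This set is closed, bounded below, and contains $\max_te_t$, so it has a minimum. Lowering $\boldsymbol e$ can only enlarge it. ∎

### C. Proof of Lemma 2

By Proposition 1, $0<v(\underline{\boldsymbol e})\le v(\boldsymbol e^t)\le v(\overline{\boldsymbol e})$. Hence the interval sums in (4) are uniformly bounded for each $\pi$ and share a Lipschitz constant in $\pi$, so $\Phi$ is finite and continuous. It vanishes for large $\pi$, when all targets are negative. It tends to infinity as $\pi\to-\infty$, since $\Phi(\pi)\ge h(\underline e_1-\pi v(\underline{\boldsymbol e}))$. Therefore a root exists.

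Let $\pi<\pi'$ and $\Phi(\pi')>0$. Every positive interval sum at $\pi'$ has a term with $y_t>0$. Passing to $\pi$ raises this term by at least $\eta_cv(\underline{\boldsymbol e})(\pi'-\pi)$ and lowers no other term. Taking suprema,

$$\Phi(\pi)\ge\Phi(\pi')+\eta_cv(\underline{\boldsymbol e})(\pi'-\pi)>\Phi(\pi').$$

Since $c>0$, it follows that $\Phi>c$ to the left of any root and $\Phi<c$ to its right. ∎

### D. Proof of Theorem 1

*Lower bound.* Let $\mathfrak A$ have finite CR $\pi$, and let $\boldsymbol x$ be its schedule on any $\boldsymbol e\in\mathcal E$. In slot $t$, it injects the same amount on $\boldsymbol e$ as on $\boldsymbol e^t$, so

$$e_t-x_t\le v_{\mathfrak A}(\boldsymbol e^t)\le\pi v(\boldsymbol e^t).$$

Thus $\boldsymbol x\ge\boldsymbol y(\pi,\boldsymbol e)$, and Lemma 1(b) gives $H(\boldsymbol y(\pi,\boldsymbol e))\le c$. Hence $\Phi(\pi)\le c$. By Lemma 2, and because every CR is at least one, $\pi\ge\max\{\pi^*,1\}$.

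*Upper bound.* Let $\pi=\max\{\pi^*,1\}$ and $\boldsymbol e\in\mathcal E$. Lemma 2 gives $H(\boldsymbol y(\pi,\boldsymbol e))\le c$. By (3), $\pi v(\boldsymbol e^t)\ge[e_t-\bar\delta_c]^+$, that is, $y_t(\pi,\boldsymbol e)\le\min\{e_t,\bar\delta_c\}$. By Lemma 1(b), pCR-PIM($\pi$) is feasible and meets its target. Since $\boldsymbol e^t\le\boldsymbol e$, its injection in every slot satisfies

$$e_t-x_t\le\pi v(\boldsymbol e^t)\le\pi v(\boldsymbol e).\qquad∎$$

### E. Proof of Proposition 2

For such a profile, $v(\boldsymbol e)$ strictly exceeds the lower limit on $p$ in (3). Minimality and the continuity of $H$ then force $H(\boldsymbol e-v(\boldsymbol e)\boldsymbol 1)=c$. Since $\boldsymbol y(1,\boldsymbol e)\ge\boldsymbol e-v(\boldsymbol e)\boldsymbol 1$, we have $\Phi(1)\ge c$. Lemma 2 now gives $\pi^*\ge1$. ∎

### F. Proof of Proposition 3

Let $g(z)=\min_{w\in[\eta_c,1/\eta_d]}wz$, so that $h=\max\{g,-\bar\delta_d/\eta_d\}$. For an interval $I$,

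$$\sum_{t\in I}h(y_t)=\max_{J\subseteq I}\Big(\sum_{t\in J}g(y_t)-|I\setminus J|\,\bar\delta_d/\eta_d\Big).$$

The empty set contributes at most zero. A nonempty $J$ contributes most when $I$ is the shortest interval containing it. Hence $\Phi(\pi)\le c$ if and only if, for all $\boldsymbol e$ and all nonempty $J$,

$$\sum_{t\in J}g\big(y_t(\pi,\boldsymbol e)\big)\le c+\gamma(J)\,\bar\delta_d/\eta_d. \tag{5}$$

By the definition of $g$, (5) is equivalent to $\pi\ge R(\boldsymbol e,J)$. Lemma 2 gives the first statement.

For the second, let $\rho\le\pi^*$ be the supremum over intervals only. It suffices to show $\Phi(\rho)\le c$. Write $\boldsymbol y=\boldsymbol y(\rho,\boldsymbol e)$ and take an interval $I$ with a positive sum of $h(y_t)$. Deleting trailing nonpositive terms does not lower the sum, so we may assume that its last slot $n$ has $y_n>0$.

If $\rho<0$, all targets are positive. If $\rho\ge0$, then for $t\in I$ we have $\rho v(\boldsymbol e^t)\le\rho v(\boldsymbol e^n)<e_n$, so $y_t>e_t-e_n\ge-\bar\delta_d$. In both cases $h(y_t)=g(y_t)$ on $I$. Since $\rho\ge R(\boldsymbol e,I)$ and $\gamma(I)=0$, inequality (5) bounds the sum by $c$. ∎
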